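\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\SOS}{\mathrm{SOS}}

\title{A Short Proof of Stability for Koopman Set-Membership Control under Proportional Residual Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Xie, Xiong, Berberich, Papachristodoulou and Allg\"ower on data-driven control with Koopman bilinear models.
By that theorem, any solution of a certain sum-of-squares (SOS) program yields a rational feedback that exponentially stabilizes every bilinear model consistent with the data, for every residual obeying a known proportional bound.
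We obtain the Lyapunov decrease by evaluating the quadratic form of the SOS matrix at one explicit vector and completing one square.
The proof uses neither Schur complements nor the dualization lemma, and the only matrix it inverts is the one in the control law.
We also prove the local consequence for the sampled continuous-time plant, provided that the residual bound holds around the origin and the vector field obeys a linear growth bound there.
An example shows that the growth bound, which the original argument uses through a citation, cannot be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}
Convex methods for nonlinear control need a tractable model and a bound on its error.
For control-affine systems, the Koopman operator leads to a bilinear model in a lifted state.
Under suitable hypotheses, its error is at most proportional to the norms of the lifted state and the input~\cite{safedmd}.
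Rational feedbacks for discrete-time bilinear models were computed by sum-of-squares (SOS) programming in~\cite{vatani}, and a design that is robust against proportional errors was given in~\cite{strasser}.

These designs start from given model matrices.
Set-membership methods instead certify one controller for all matrices that explain the measurements, as in \cite{waarde,bisoffi} for linear systems and in \cite{mpc,lin} for bilinear ones.
Xie et al.~\cite{source} combined this approach with the robust rational design.
Their main result, \cite[Theorem~1]{source}, derives exponential stability of all consistent bilinear models from one SOS condition.
Its proof follows the route of~\cite{strasser}.
It takes two Schur complements, factors the result using the inverse of a data-dependent multiplier, and applies the dualization lemma \cite[Lemma~4.9]{scherer} twice.

Here we prove the same theorem, from the same SOS condition and residual bound, by one scalar identity.
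The identity writes the slack in the Lyapunov inequality as a sum of four nonnegative terms.
It is obtained by testing the SOS matrix with a vector that depends on the \emph{successor} state, and it needs no tool beyond the Cauchy--Schwarz inequality.
It also covers solutions of the program whose multiplier is singular, for which the factorization in~\cite{source} is undefined.
We then prove the local continuous-time consequence \cite[Theorem~2]{source}, making explicit two hypotheses on which it rests: the residual bound holds around the origin, and the vector field grows at most linearly there.

Section~\ref{sec:setup} recalls the setting, and Section~\ref{sec:main} contains the proofs and compares them with earlier ones.
Section~\ref{sec:examples} gives two examples, on which the proofs do not depend, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation:}
The symbol $\|\cdot\|$ is the Euclidean or induced norm, $\col$ stacks its arguments vertically, $\diag$ arranges them block-diagonally, and $\otimes$ is the Kronecker product.
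The $p\times q$ polynomial matrices in $z$ of degree at most $k$ form the set $\R[z]^{p\times q}_k$.
We write $S\in\SOS[z]^p_{2\alpha}$ if $S=T^\top T$ for a polynomial matrix $T$ with $p$ columns and degree at most $\alpha$, and omit the superscript if $p=1$.
We write $d\in\SOS_+[z]_{2\alpha}$ if $d-\epsilon\in\SOS[z]_{2\alpha}$ for some $\epsilon>0$.

\section{Problem Setup}\label{sec:setup}
The setting is that of~\cite{source}. The plant is
\begin{equation}\label{plant}
\dot x=f(x)+G(x)u,\qquad x\in\R^n,\quad u\in\R^m,\quad f(0)=0,
\end{equation}
with $f$ and $G$ unknown.
For a sampling period $\Delta>0$ and $t=0,1,\dots$, let $x_t=x(t\Delta)$ and let the input equal $u_t$ on $[t\Delta,(t+1)\Delta)$.
A lifting $\Phi\in\mathcal C^1(\R^n,\R^N)$ with $\Phi(0)=0$ is given.
Its first $n$ components are $x$, so $\|x\|\le\|\Phi(x)\|$.
We collect the model matrices in $\Theta=[A\ \ B\ \ \tilde B]$ and put $w(z,u)=\col(z,u,u\otimes z)$.

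Given compact sets $\XX\subset\R^n$, $\UU\subset\R^m$ and constants $c_x,c_u>0$, let $\mathcal R$ consist of the functions $r:\XX\times\UU\to\R^N$ with
\[
\|r(x,u)\|\le c_x\|\Phi(x)\|+c_u\|u\|.
\]

\begin{assumption}\label{as:model}
There is an unknown pair $(\Theta,r)=(\Theta_s,r_s)$ with $r_s\in\mathcal R$ such that, for all $(x_t,u_t)\in\XX\times\UU$, the next sample of \eqref{plant} exists and satisfies
\begin{equation}\label{model}
\Phi(x_{t+1})=\Theta\,w(\Phi(x_t),u_t)+r(x_t,u_t).
\end{equation}
\end{assumption}

The data are $T_f$ sampled transitions of the plant, from $(\bar x_i,\bar u_i)\in\XX\times\UU$ to $\bar x_i^+$.
They enter through
\[
\bar w_i=w(\Phi(\bar x_i),\bar u_i),\qquad
\bar z_i^+=\Phi(\bar x_i^+),\qquad
\varepsilon_i=c_x\|\Phi(\bar x_i)\|+c_u\|\bar u_i\|.
\]

\section{Stability of the Koopman-based Data-driven Controller}\label{sec:main}
Section~\ref{sec:data} records the one fact that we need about the data.
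Section~\ref{sec:bilinear} proves the main theorem, and Section~\ref{sec:nonlinear} passes to continuous time.

\subsection{Data-driven Characterization}\label{sec:data}
A matrix $\Theta$ explains the $i$th transition with some $r\in\mathcal R$ exactly when its prediction error has norm at most $\varepsilon_i$.
The consistent set of~\cite{source} is therefore
\[
\Sigma=\{\Theta:\ \|\bar z_i^+-\Theta\bar w_i\|\le\varepsilon_i,\ i=1,\dots,T_f\},
\]
and Assumption~\ref{as:model} gives $\Theta_s\in\Sigma$.
Multiplied out, the data multiplier of~\cite{source} reads
\[
M(\tau)=\sum_{i=1}^{T_f}\tau_i\left(
\begin{bmatrix}\varepsilon_i^2I_N&0\\0&0\end{bmatrix}
-\begin{bmatrix}\bar z_i^+\\-\bar w_i\end{bmatrix}
\begin{bmatrix}\bar z_i^+\\-\bar w_i\end{bmatrix}^{\!\top}\right).
\]

\begin{lemma}\label{lem:data}
Let $\Theta\in\Sigma$, $y\in\R^N$ and $\eta=\col(y,\Theta^\top y)$. If all $\tau_i\ge0$, then $\eta^\top M(\tau)\eta\ge0$.
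\end{lemma}
\begin{proof}
The coefficient of $\tau_i$ is $\varepsilon_i^2\|y\|^2-\big(y^\top(\bar z_i^+-\Theta\bar w_i)\big)^2$, which is nonnegative by Cauchy--Schwarz.
\end{proof}

\subsection{Stability for Bilinear Systems}\label{sec:bilinear}
The design condition \cite[(7)]{source} asks for $\alpha\in\mathbb N$, $H\in\R^{N\times N}$, $L\in\R[z]^{m\times N}_{2\alpha-1}$, $d,g\in\SOS_+[z]_{2\alpha}$, $\tau_1,\dots,\tau_{T_f}\in\SOS[z]_{2\alpha}$ and $\rho>0$ such that
\begin{equation}\label{sos}
S=\begin{bmatrix}
Q&0&0&\begin{bmatrix}0\\W\end{bmatrix}&0\\[8pt]
0&\frac{g}{2c_x^2}I_N&0&dH&0\\[3pt]
0&0&\frac{g}{2c_u^2}I_m&L&0\\[3pt]
\begin{bmatrix}0&W^\top\end{bmatrix}&dH&L^\top&dH&dH\\[3pt]
0&0&0&dH&\rho\,dI_N
\end{bmatrix}\in\SOS[z]^{5N+2m+mN}_{2\alpha}.
\end{equation}
Here the argument $z\in\R^N$ is suppressed, and
\[
Q=\diag(dH-gI_N,\,0)-M(\tau),\qquad W=\col(dH,\,L,\,L\otimes z).
\]
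The following is \cite[Theorem~1]{source}, with the constants made explicit.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:model} and \eqref{sos} hold. Then $H=H^\top\succ0$. Put
\[
P=H^{-1},\qquad V(z)=z^\top Pz,\qquad \mu(z)=\frac{L(z)Pz}{d(z)}.
\]
For all $z\in\R^N$, $\Theta\in\Sigma$ and $r\in\R^N$ with $\|r\|\le c_x\|z\|+c_u\|\mu(z)\|$, the successor $z_+=\Theta\,w(z,\mu(z))+r$ satisfies
\begin{equation}\label{decrease}
V(z_+)-V(z)\le-\frac1\rho\|z\|^2 .
\end{equation}
Every sequence of such transitions obeys
\begin{equation}\label{rate}
\|z_t\|\le\kappa e^{-\gamma t}\|z_0\|,\qquad
\kappa=\sqrt{\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}},\quad
\gamma=\frac{\lambda_{\min}(H)}{2\rho}.
\end{equation}
In particular, $u_t=\mu(\Phi(x_t))$ exponentially stabilizes \eqref{model} for every $(\Theta,r)\in\Sigma\times\mathcal R$: the bound \eqref{rate} holds for $z_t=\Phi(x_t)$ as long as \eqref{model} is defined, that is, while $(x_t,u_t)\in\XX\times\UU$.
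\end{theorem}

\begin{proof}
Fix $z$ and $\Theta\in\Sigma$; recall that $\Sigma$ is nonempty.
At the point $z$ we have $S=S^\top\succeq0$, $\tau_i\ge0$ and $d,g>0$.
The diagonal blocks of $S$ give $H=H^\top$ and $Q\succeq0$.
For any $y\in\R^N$ and $\eta=\col(y,\Theta^\top y)$,
\begin{equation}\label{first}
0\le\eta^\top Q\eta=d\,y^\top Hy-g\|y\|^2-\eta^\top M(\tau)\eta .
\end{equation}
By Lemma~\ref{lem:data}, $d\,y^\top Hy\ge g\|y\|^2$, so $H\succ0$.

Write $u=\mu(z)$, $\sigma=d/g$ and $\beta=2c_x^2\|z\|^2+2c_u^2\|u\|^2$. Now choose $y=Pz_+$ and
\begin{equation}\label{vector}
\xi=\col\big(\eta,\ \ 2\sigma c_x^2z,\ \ 2\sigma c_u^2u,\ \ -Pz,\ \ z/\rho\big).
\end{equation}
We expand $\xi^\top S\xi/d$.
By \eqref{first} and $y^\top Hy=V(z_+)$, the diagonal blocks contribute
\[
\Big(V(z_+)-\frac{\|y\|^2}{\sigma}-\frac{\eta^\top M(\tau)\eta}{d}\Big)+\sigma\beta+V(z)+\frac{\|z\|^2}{\rho},
\]
where $\sigma\beta$ comes from the second and third blocks together.
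Next, $LPz=du$ and $(L\otimes z)Pz=(LPz)\otimes z$, so $\Theta WPz=d\,\Theta w(z,u)=d(z_+-r)$.
The off-diagonal blocks therefore contribute
\[
-2\big(V(z_+)-y^\top r\big)-2\sigma\beta-\frac{2\|z\|^2}{\rho}.
\]
Adding the two contributions and completing the square in $y$ gives
\begin{equation}\label{identity}
\boxed{\;V(z)-V(z_+)-\frac{\|z\|^2}{\rho}
=\frac{\xi^\top S\xi}{d}+\frac{\eta^\top M(\tau)\eta}{d}
+\frac{\|y-\sigma r\|^2}{\sigma}+\sigma\big(\beta-\|r\|^2\big).\;}
\end{equation}
All four terms on the right are nonnegative, by $S\succeq0$, Lemma~\ref{lem:data} and $\|r\|^2\le(c_x\|z\|+c_u\|u\|)^2\le\beta$.
This proves \eqref{decrease}.

Finally, $\lambda_{\min}(H)V(z)\le\|z\|^2\le\lambda_{\max}(H)V(z)$.
Hence $V(z_+)\le(1-2\gamma)V(z)\le e^{-2\gamma}V(z)$, and \eqref{rate} follows by iteration.
\end{proof}

\begin{remark}
The vector \eqref{vector} is found as follows.
Its fourth entry turns $H$, $L$ and $W$ into multiples of the signals $z$, $u$ and $w(z,u)$.
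Given that entry, the second, third and fifth entries minimize the quadratic form.
The choice $y=Pz_+$ attains the maximum in $V(z_+)=\max_y\,(2y^\top z_+-y^\top Hy)$, and this replaces dualization.

Each ingredient is classical.
Conjugacy of Lyapunov functions is used in~\cite{goebel} to pass between a linear differential inclusion and its dual.
Testing with $\col(y,\Theta^\top y)$ is the easy direction of the matrix S-procedure~\cite{waarde,bisoffi}.
The square in \eqref{identity} is the one behind the easy direction of Petersen's lemma~\cite{petersen}, and the bound $\|r\|^2\le\beta$ is used in~\cite{strasser,source}.
The contribution here is their combination in one test vector, which removes all intermediate matrix inequalities.
\end{remark}

\begin{remark}\label{rem:compare}
Besides the dualization proofs in~\cite{strasser,source}, the closest argument is that of \cite[Theorem~1]{mpc}, for a related SOS condition with a constant noise bound.
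It also tests with $[I\ \ \Theta]$ and avoids dualization, but it passes through five Schur complements and the Woodbury identity.
The continuous-time design in~\cite{lin} uses Schur complements and Petersen's lemma with data of full row rank.

The proof in~\cite{source} inverts both $M(\tau(z))$ and $\rho^{-1}I_N-P$, whereas \eqref{identity} needs neither inverse.
Its last inequality, \cite[(16)]{source}, is printed with an additional factor $\|P\|^2$ on the right of \eqref{decrease}.
This factor is a misprint (see Section~\ref{sec:examples}); the rate $1/\rho$ proved here is the one stated in \cite[Remark~2]{source}.
\end{remark}

\subsection{Stability for Nonlinear Systems}\label{sec:nonlinear}
It remains to keep the samples in the domain of the model and to bound the state between them.
Call a set
\[
\Omega=\{x\in\R^n:V(\Phi(x))\le c\},\qquad c>0,
\]
\emph{admissible} if $(x,\mu(\Phi(x)))\in\XX\times\UU$ for all $x\in\Omega$.
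By \eqref{decrease}, no closed-loop trajectory of \eqref{model} with $(\Theta,r)\in\Sigma\times\mathcal R$ leaves an admissible set.

\begin{assumption}\label{as:local}
(i) The origin is an interior point of $\XX\times\UU$.
(ii) There are $\delta,\ell>0$ such that $\|f(x)\|\le\ell\|x\|$ and $\|G(x)\|\le\ell$ whenever $\|x\|\le\delta$.
\end{assumption}

Neither part is listed in \cite[Theorem~2]{source}, but its proof depends on both.
Without (i), the model does not describe the plant on a neighborhood of the origin.
For the step to continuous time, \cite{source} cites \cite[Corollary~4.2]{safedmd}, which assumes that the vector field is continuous, and locally Lipschitz in $x$ around the origin.
That hypothesis implies~(ii).

\begin{theorem}\label{thm:ct}
Let Assumptions~\ref{as:model} and~\ref{as:local} and \eqref{sos} hold.
Then the sampled feedback $u_t=\mu(\Phi(x_t))$ makes the origin of \eqref{plant} locally exponentially stable.
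More precisely, admissible sets exist, and for each admissible $\Omega$ there are $C,s_0\ge0$ such that
\begin{equation}\label{ct}
\|x(s)\|\le Ce^{-\gamma s/\Delta}\|x(0)\|
\end{equation}
holds for all $s\ge0$ if $\|x(0)\|$ is sufficiently small, and for all $s\ge s_0$ if $x(0)\in\Omega$.
\end{theorem}

\begin{proof}
Since $\|x\|\le\|\Phi(x)\|$, the sets $\Omega$ are compact neighborhoods of the origin that shrink to it as $c\to0$.
The maps $\Phi$ and $\mu\circ\Phi$ are $\mathcal C^1$ and vanish at the origin.
Hence $\Omega$ is admissible for small $c$ by (i), and on each $\Omega$ we have $\|\Phi(x)\|+\|\mu(\Phi(x))\|\le b\|x\|$ for some $b$.

Let $x_0$ lie in an admissible $\Omega$.
The samples remain in $\Omega$, and Theorem~\ref{thm:main}, applied to $(\Theta_s,r_s)$, gives
\[
\|x_t\|+\|u_t\|\le b\|\Phi(x_t)\|\le b^2\kappa e^{-\gamma t}\|x_0\|.
\]
On $[t\Delta,(t+1)\Delta]$ put $\varphi(s)=\|x(s)\|+\|u_t\|$.
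As long as the state stays in the ball of radius $\delta$, (ii) gives $\varphi(s)\le\varphi(t\Delta)+\ell\int_{t\Delta}^s\varphi$, so by Gronwall's inequality
\begin{equation}\label{between}
\|x(s)\|\le e^{\ell\Delta}b^2\kappa e^{-\gamma t}\|x_0\|.
\end{equation}
If the right side is less than $\delta$, the state starts inside the ball and cannot reach its boundary, so \eqref{between} holds on the whole interval.
This is the case for all $t$ if $\|x_0\|$ is small.
It is also the case for all large $t$, uniformly in $x_0\in\Omega$.
Since $t\ge s/\Delta-1$, we obtain \eqref{ct} with $C=b^2\kappa e^{\ell\Delta+\gamma}$.
\end{proof}

\begin{remark}
The passage from the samples to continuous time is standard; see, e.g.,~\cite{nesic}.
The restriction to initial states in a subset of $\XX$ is also made in \cite[Remark~4]{source}.
\end{remark}

\section{Examples}\label{sec:examples}
Both examples use one solution of \eqref{sos} that can be checked by hand.
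Let $n=N=2$, $m=1$, $\Phi(x)=x$, $G=0$, $\Delta=1$ and $c_x=c_u=1/8$, and let $\XX$ and $\UU$ be the closed unit balls.
Suppose that the time-one map of the plant is $x\mapsto\diag(a_1,a_2)x$ with $a_1^2,a_2^2\le3/16$, so that Assumption~\ref{as:model} holds.
As data, take the two transitions from the standard basis vectors with zero input. Choose
\[
\alpha=1,\quad d=1+\|z\|^2,\quad H=I_2,\quad L=0,\quad g=d/8,\quad \tau_1=\tau_2=4d,\quad \rho=4.
\]
Then $S/d$ is constant.
After a permutation, it consists of a $3\times3$ zero block, the scalar block $4$, and two $5\times5$ blocks with the quadratic forms
\[
\big(2v_2-2a_jv_1+\tfrac{v_4}{2}\big)^2+\big(2a_jv_1+\tfrac{v_4}{2}\big)^2+\big(2v_3+\tfrac{v_4}{2}\big)^2+\big(2v_5+\tfrac{v_4}{2}\big)^2+\big(\tfrac34-4a_j^2\big)v_1^2,\qquad j=1,2.
\]
Thus $S$ is the SOS polynomial $d$ times a constant positive semidefinite matrix, and \eqref{sos} holds.

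\emph{A singular multiplier.}
Take $f(x)=-x$, so that $a_1=a_2=e^{-1}$.
The recorded inputs vanish, so $M(\tau(z))$ has three zero rows for every $z$.
Hence \eqref{sos} does not imply that the multiplier is invertible.
Moreover, dividing $H$, $g$, $\tau$ and $\rho$ by $4$ preserves \eqref{sos} and gives $V(z)=4\|z\|^2$ and $\rho=1$.
With the factor $\|P\|^2$ mentioned in Remark~\ref{rem:compare}, we would obtain $V(z_+)\le-12\|z\|^2$, which is impossible for $z\ne0$.

\emph{Continuity cannot replace Assumption~\ref{as:local}(ii).}
Write the linear system
\[
\dot p=Jp,\qquad J=\begin{bmatrix}-1&2\pi\\-2\pi&-1\end{bmatrix},
\]
in the coordinates $x=h(p)=(p_1,\|p\|^2p_2)$.
The map $h$ is a homeomorphism of $\R^2$ with Jacobian determinant $p_1^2+3p_2^2$.
Hence $f(h(p))=Dh(p)Jp$ defines a continuous vector field that vanishes at the origin and is smooth elsewhere.
No solution leaves the origin, because $\|p\|$ decreases along every nonzero arc.
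Since $e^J=e^{-1}I_2$, the time-one map is $x\mapsto\diag(e^{-1},e^{-3})x$.
Thus Assumption~\ref{as:model}, Assumption~\ref{as:local}(i) and \eqref{sos} all hold.
However, $x(0)=(0,\nu^3)$ gives $x(1/4)=(e^{-1/4}\nu,0)$.
Letting $\nu\to0$ shows that no estimate of the form \eqref{ct} holds for all $s\ge0$ near the origin.

\section{Conclusion}\label{sec:conclusion}
Under the proportional residual bound, the stability theorem of~\cite{source} follows from the identity \eqref{identity}.
The proof uses the SOS condition only through the nonnegativity of its quadratic form at the current lifted state, and it does not require an invertible data multiplier.
When the model is valid around the origin and the vector field grows at most linearly there, Gronwall's inequality extends the conclusion to local exponential stability of the sampled plant.

\end{document}
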